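\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{\mathbb{R}}
\def\eps{\varepsilon}
\def\herd{\mathrm{herd}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cR{{\mathcal R}}
\def\cU{{\mathcal U}}
\def\bt{{\mathbf t}}
\def\one{{\mathbf 1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{\bf Optimal immunity control for several isolated SIR populations: examples with prescribed lockdown dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one SIR population, Bliman, Duprez, Privat and Vauchelet proved that the distancing policy on $[0,T]$ which minimizes the final size is a single lockdown ending at $T$. We ask what remains of this result when one policy is applied to several isolated towns that differ only by their sizes and initial states. A final lockdown remains, but the beginning of the optimal policy can be arbitrary. Fix any reproduction number above $1$, any level of partial lockdown and any finite list of lockdown periods. For every sufficiently long horizon, we construct finitely many towns, some of which may start past the herd immunity threshold, for which the unique optimal policy consists of exactly these lockdowns and a final one. The same holds, without the final lockdown, when the deadline is replaced by a budget. In that case, with a continuum of towns of infinite total size, every measurable policy of finite duration is the unique optimum for its own budget. The proofs rest on an exact identity: integrated over all initial states in logarithmic scale, the benefit of a policy is proportional to its total effort, whatever its timing.
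\end{abstract}

\section{Introduction}

The simplest description of an epidemic under social distancing is the controlled SIR model
\begin{equation}\label{SIR}
\dot S=-u(t)\beta SI,\qquad \dot I=u(t)\beta SI-\nu I,\qquad (S,I)(0)=(S_0,I_0).
\end{equation}
Here $S$ and $I$ are the susceptible and infected fractions, and $\beta$ and $\nu$ are the transmission and removal rates. The control $u(t)\in[\alpha,1]$ is the fraction of contacts that is maintained. Throughout, $\cR_0:=\beta/\nu>1$. After any temporary intervention, the limit $S_\infty$ of $S$ lies below the {\em herd immunity threshold} $S_\herd:=\nu/\beta$, and one wishes to make it as large as possible.

Bliman, Duprez, Privat and Vauchelet \cite{BDPV} solved this problem for interventions confined to $[0,T]$; see also the parallel work of Ketcheson \cite{Ket}. The optimal control is unique. It equals $1$ up to some time $T_0$, and $\alpha$ from $T_0$ to $T$. A single lockdown remains optimal when the total duration of the lockdowns is fixed \cite{FIL}, when the starting date is free \cite{BD}, and under a budget on $\int(1-u)$ \cite{BL,B26}. With such a budget, two periods suffice if the transmission rate changes once \cite{B26}. Britton and Leskel\"a \cite{BL} list several types of individuals among the extensions from which they expect no major qualitative change.

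On the other hand, short interventions are known to be sensitive to their timing \cite{MRPL}. Di Lauro, Kiss and Miller \cite{DKM} compared common and separately timed one-shot interventions in a population made of several communities. Repeated lockdowns are optimal in some other problems, for instance when activity is maximized in a linearized SEIR model with bounds on the prevalence \cite{She}.

We study a very mild extension of the problem of \cite{BDPV}. Several towns obey \eqref{SIR} with the same $\beta$, $\nu$ and $u$. They do not interact, and the total number of individuals who escape infection is maximized. Equivalently, there is one population whose initial state is uncertain, and the expectation of $S_\infty$ is maximized by an open-loop control, in the spirit of averaged control \cite{Zua}. Our main result, Theorem~\ref{th:deadline}, states that for $0<\alpha<1$ and long horizons, {\em every} finite schedule of lockdowns, followed by a final lockdown, is the unique optimal control for a suitable finite family of towns. So neither the number, nor the lengths, nor the spacing of the early lockdowns obey any general rule. We know of no earlier result of this kind in epidemic control. It resembles the Sonnenschein--Mantel--Debreu theorem in economics \cite{Deb}, where the structure of individual demands is lost in their sum.

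The proof starts from the fact that \eqref{SIR} preserves area in the variables $(\ln S,\ln I)$, a consequence of its known Hamiltonian structure \cite{Nut}. We combine this with a convexity argument that is classical for area-preserving flows in plasma physics \cite{Gar}. We also use two standard ideas about bang-bang controls: growth conditions in $L^1$ \cite{Fel}, and the reduction to switching times \cite{ASZ}.

The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:illus} gives a simpler example, in which using too few lockdowns forfeits almost all of the benefit.

\section{Main results}\label{sec:main}

For $\alpha\in[0,1)$, let $\cU_\alpha$ be the set of measurable $u:[0,\infty)\to[\alpha,1]$ with finite {\em budget}
\[
B(u):=\int_0^\infty(1-u(t))\,dt.
\]
Controls that agree a.e.\ are identified. As in \cite{BDPV}, $\cU_{\alpha,T}$ is the subset of controls equal to $1$ after $T$. For $N\geq2$ even and $\bt=(t_1,\dots,t_N)$ with $0<t_1<\dots<t_N$, the {\em schedule} $u_\bt$ equals $\alpha$ on the {\em lockdowns} $(t_1,t_2),\dots,(t_{N-1},t_N)$ and $1$ elsewhere.

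System \eqref{SIR} makes sense for every initial state $z=(S_0,I_0)$ in $Q:=(0,\infty)^2$. We write $S_\infty(z,u)$ for the limit of $S$, and we call
\[
G(z,u):=S_\infty(z,u)-S_\infty(z,1)
\]
the {\em gain}. A {\em town} is an initial state in $\cD:=\{z\in Q:\ S_0+I_0\leq1\}$. A {\em country} is a finite family of towns $z_j$ with sizes $m_j>0$.

\subsection{Toward the construction: the gain summed over all initial states}

Let $\mu$ be the measure $dS_0\,dI_0/(S_0I_0)$ on $Q$.

\begin{proposition}\label{prop:sum}
For every $\alpha\in[0,1)$ and $u\in\cU_\alpha$,
\[
\boxed{\int_QG(z,u)\,d\mu(z)=\frac{\pi^2}{6}\,\frac{\nu^2}{\beta}\,B(u).}
\]
\end{proposition}

Timing is decisive for a single town, but it has no effect on this sum. This suggests that changing the weights of the towns can tip the balance toward any given timing.

\subsection{Optimal immunity control under a budget}

\begin{theorem}\label{th:budget}
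Let $\alpha\in[0,1)$, and let $u^*\in\cU_\alpha$ be equal to $1$ after some time.
\begin{enumerate}
\item[(i)] For $y_0<S_\herd$ close enough to $S_\herd$, the function $\omega(z):=(S_\infty(z,u^*)-y_0)_+$ vanishes outside $\cD$, and there is $\lambda>0$ such that $u^*$ is the unique maximizer over $\cU_\alpha$ of
\[
\int_\cD G(z,u)\,\omega(z)\,d\mu(z)-\lambda B(u).
\]
\item[(ii)] If $\alpha>0$ and $u^*$ is a schedule, there are a country and $\lambda>0$ such that $u^*$ is the unique maximizer over $\cU_\alpha$ of $\sum_jm_jG(z_j,u)-\lambda B(u)$.
\end{enumerate}
In both cases, $u^*$ is therefore the unique maximizer of the total gain under the constraint $B(u)\leq B(u^*)$.
\end{theorem}

For one town, the last problem is that of \cite{BL,B26}, whose solution is a single lockdown. In (i), the measure $\omega\mu$ has infinite mass near $I_0=0$, but the total gain is finite by Proposition~\ref{prop:sum}.

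\subsection{Optimal immunity control under a deadline}

We now return to the setting of \cite{BDPV}, where distancing has no cost. For a given country, consider
\begin{equation}\tag{$\mathcal P_{\alpha,T}$}\label{OCP}
\boxed{\sup_{u\in\cU_{\alpha,T}}\ \sum_jm_jS_\infty(z_j,u).}
\end{equation}
One feature of the solution for a single town persists.

\begin{proposition}\label{prop:last}
There is $h>0$, depending only on $\beta$ and $\nu$, such that for every country, $\alpha\in[0,1)$ and $T>0$, Problem~\eqref{OCP} has a solution, and every solution equals $\alpha$ on $[T-h,T]\cap[0,T]$.
\end{proposition}

Hence neither the final lockdown nor a lower bound on $T$ can be omitted from the next statement.

\begin{theorem}\label{th:deadline}
Let $\beta>\nu>0$ and $\alpha\in(0,1)$. Let $0<t_1<\dots<t_N$, with $N\geq2$ even. There exist $n$ and $\overline T$ with the following property. For every $T\geq\overline T$, there are a country of $n$ towns and $T_0\in(t_N,T)$ such that Problem~\eqref{OCP} has a unique solution, namely
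\[
u=\alpha\ \text{ on }\ (t_1,t_2)\cup\dots\cup(t_{N-1},t_N)\cup(T_0,T),\qquad u=1\ \text{ elsewhere}.
\]
\end{theorem}

\begin{remark}
By uniqueness, no control in $\cU_{\alpha,T'}$ with $T'<T$ reaches the optimal value. The same control is thus the unique solution of the minimal time problem of \cite[Section~2.3]{BDPV} for this value. Also, dividing $(S,I)$ by $S_0+I_0$ turns our towns into towns with no initially removed individuals and different transmission rates.
\end{remark}

\noindent{\bf Scope of the construction.} One of the towns in Theorem~\ref{th:deadline} has a very small initial prevalence. The others start near the herd immunity threshold, possibly on either side of it. We do not know whether one can require $S_0>S_\herd$ in every town. The proof gives no estimate of $n$, and the advantage of the optimal control over simpler ones may be small.

\section{Proofs of the main results}\label{sec:proofs}

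\subsection{Preliminary results}

We take $1/\nu$ as the unit of time and set $s=\cR_0S$, $i=\cR_0I$ and $w=1-u$. Then
\begin{equation}\label{si}
\dot s=-usi,\qquad \frac{di}{dt}=(us-1)i.
\end{equation}
From now on $z=(s_0,i_0)$, the threshold is $s=1$, the set $\cD$ is defined by $s_0+i_0\leq\cR_0$, and gains are measured in terms of $s_\infty$. The measure $\mu$ is unchanged.

The function $\Phi=s+i-\ln s$ satisfies $\dot\Phi=-wi$ \cite[Lemma~1]{BDPV}. Let $f:[1,\infty)\to(0,1]$ be the inverse of $s\mapsto s-\ln s$, so that
\begin{equation}\label{f}
f'=-\frac{f}{1-f},\qquad f''=\frac{f}{(1-f)^3}.
\end{equation}
The limit of $s$ without control is $F:=f\circ\Phi$. Along \eqref{si},
\begin{equation}\label{dF}
\frac{d}{dt}F(s,i)=-wi\,\partial_iF=wi\,\frac{F}{1-F}\geq0.
\end{equation}
We will need towns with vanishing prevalence. For $z\in\widehat Q:=Q\cup\big((0,1)\times\{0\}\big)$, put
\[
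\widehat G_\ell(z,u):=\int_0^\ell w(t)\,\frac{F}{1-F}(s(t),i(t))\,\exp\Big(\int_0^t(us-1)\Big)dt,
\qquad \widehat G:=\widehat G_\infty,\qquad G_\ell:=i_0\widehat G_\ell.
\]
The next estimate is essentially \cite[Propositions~3 and~4]{BL}.

\begin{lemma}\label{lem:tail}
Let $\cK\subset\widehat Q$ be compact and $\overline B>0$. There are $c,C>0$ such that, for $z\in\cK$ and $B(u)\leq\overline B$,
\[
s_\infty\leq1-c,\qquad \exp\Big(\int_0^t(us-1)\Big)\leq Ce^{-ct},\qquad
0\leq\widehat G-\widehat G_\ell\leq Ce^{-c\ell}\int_\ell^\infty w.
\]
Moreover, $G=i_0\widehat G$ on $Q\times\cU_\alpha$, and $\widehat G$ is bounded on $\cK\times\cU_\alpha$.
\end{lemma}

\begin{proof}
There is $c_0>0$ such that every $z\in\cK$ satisfies $s_0\leq1-c_0$ or $i_0\geq c_0$. In the second case, $i\geq c_0e^{-\overline B}$ as long as $s\geq1$. Since $\int_0^\infty i\leq s_0+i_0$, we have $s\leq1$ after a bounded time. During the next $\overline B+1$ units of time, $\int u\geq1$ and $i\geq c_0e^{-t}$. In both cases, therefore, $s\leq1-c$ after a bounded time. This gives the first two estimates.

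It follows that $i\to0$ and that $F(s,i)$ increases to $s_\infty\leq1-c$. This gives the third estimate, and $G=i_0\widehat G$ by \eqref{dF}. Finally, whatever the budget, $\widehat G\leq c_0^{-2}$ in the first case, and $\widehat G\leq1/c_0$ in the second because $G<1$.
\end{proof}

In particular, $\widehat G(\cdot,u)$ is continuous on $\widehat Q$. On bounded intervals, solutions of a control-affine system depend continuously on the control for the weak-star topology. Hence $G(z,\cdot)$ is weak-star continuous on $\{B\leq\overline B\}$. We also note that
\begin{equation}\label{GX}
G_\ell(z,u)=f(\Phi(z)-X_\ell)-f(\Phi(z)),\qquad X_\ell:=\int_0^\ell wi.
\end{equation}
With $\tau(t):=\int_0^tu$ and $b(t):=\int_0^tw$, we have for $s_0<1$
\begin{equation}\label{lin}
\widehat G((s_0,0),u)=\frac{s_0}{1-s_0}\,Y[e^{-(1-s_0)\,\cdot}](u),\qquad
Y[P](u):=\int_0^\infty P(\tau(t))\,e^{-b(t)}w(t)\,dt.
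\end{equation}

Gradients are always taken with respect to $w$.

\begin{lemma}\label{lem:grad}
Let $(p_1,p_2)$ solve
\begin{equation}\label{adj}
\dot p_1=-usp_2,\qquad \dot p_2=uip_1-wi,\qquad p_1(\ell)=p_2(\ell)=0.
\end{equation}
The gradient of $X_\ell$ is $\chi=i(1+p_1)-sp_2$. With $\cH:=i-p_2-u\chi$, it satisfies
\begin{equation}\label{dchi}
\dot\chi=i(s-1-p_1),\qquad \frac{d}{dt}\frac{\chi}{i}=\frac{s\,\cH}{i}.
\end{equation}
The function $\cH$ is constant on every interval where $u$ is constant.
\end{lemma}

\begin{proof}
In the variables $(\ln s,\ln i)$, the Hamiltonian associated with $X_\ell$ is $wi-uip_1+(us-1)p_2$, which equals $\cH$. Its adjoint system is \eqref{adj}, and its derivative in $w$ is $\chi$. Differentiating $\chi$ gives the first identity in \eqref{dchi}. This identity can be written $\dot\chi=s\cH+(us-1)\chi$, which gives the second.
\end{proof}

Since $\cU_{\alpha,T}$ is convex, a solution of \eqref{OCP} satisfies, almost everywhere on $[0,T]$,
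\begin{equation}\label{pmp}
u=\alpha\text{ on }\{\phi>0\},\qquad u=1\text{ on }\{\phi<0\},\qquad
\phi:=\sum_jm_j\frac{s_{\infty,j}}{1-s_{\infty,j}}\,\chi_j.
\end{equation}

Finally, we straighten the uncontrolled flow near a point $(s_*,0)$ with $s_*\neq1$. Define $\bar s$, close to $s_*$, by $\Phi(\bar s,0)=\Phi(s,i)$. Then $s-1=g(\bar s,i)$, where $g$ is smooth and $g(\bar s,0)=\bar s-1$. Set
\[
\bar r:=\ln i+\int_0^i\Big(\frac{g(\bar s,0)}{g(\bar s,y)}-1\Big)\frac{dy}{y}.
\]
The differences $\bar s-s$ and $\bar r-\ln i$ are smooth up to $i=0$ and vanish there. So $(\bar s,e^{\bar r})$ are smooth coordinates, and for $u=1$,
\begin{equation}\label{chart}
\frac{d\bar s}{dt}=0,\qquad \frac{d\bar r}{dt}=\bar s-1.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sum}}

Let $\Omega\in C^1([0,1])$ be nondecreasing, with $\Omega(0)=0$. We prove the more general identity
\begin{equation}\label{sum}
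\int_Q\big[\Omega(s_\infty(z,u))-\Omega(F(z))\big]d\mu=\lambda_\Omega B(u),\qquad
\lambda_\Omega:=\int_0^\infty\Omega(F(s,0))\frac{ds}{s}.
\end{equation}
Since $\frac{d}{dt}(s+i)=-i$, solutions do not leave $Q$ in finite time, forward or backward. So the flow $Z_t$ of \eqref{si} is a diffeomorphism of $Q$. It preserves $\mu$, because the vector field is divergence free in the variables $(\ln s,\ln i)$.

Let $k:=-i\,\partial_i(\Omega\circ F)\geq0$. By \eqref{dF}, the integrand on the left of \eqref{sum} equals $\int_0^\infty w(t)k(Z_tz)\,dt$. By Tonelli's theorem and invariance, its integral is $B(u)\int_Qk\,d\mu$. Integrating first in $i$, with $F(s,\infty)=0$, gives $\int_Qk\,d\mu=\lambda_\Omega$. This proves \eqref{sum}.

Now take $\Omega(y)=y$. For $0<y<1$, the set $\{s:\ F(s,0)>y\}$ is the interval $(y,ye^x)$, where $x>0$ is given by $y=x/(e^x-1)$. Its measure for $ds/s$ is $x$. Hence
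\[
\lambda_\Omega=\int_0^1x\,dy=\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}{6}.
\]
Returning to the original units multiplies this constant by $\nu/\cR_0$.\qed

\subsection{Proof of Theorem~\ref{th:budget}}

\paragraph{Step 1: a continuum of towns}
Let $0<y_0<1$ and $\omega:=(s_\infty(\cdot,u^*)-y_0)_+$. If $u^*=1$ after time $\ell$, the open set $U:=\{\omega>0\}$ is the preimage of $\{F>y_0\}$ by the flow $Z_\ell$ of $u^*$. The latter set shrinks to the equilibrium $(1,0)$ as $y_0\to1$, and hence so does $U$. Since $\cR_0>1$, we may fix $y_0$ so that $U\subset\cD$. Note that $s_0>y_0$ on $U$, and that $U$ contains all points of $Q$ close to $(s,0)$ when $y_0<s<1$.

Take $\Omega(y)=\frac12(y-y_0)_+^2$. By convexity,
\[
\omega(z)\big[G(z,u)-G(z,u^*)\big]\leq\Omega(s_\infty(z,u))-\Omega(s_\infty(z,u^*)).
\]
Write $G[\xi]:=\int G(z,\cdot)\,\xi\,d\mu$ for a density $\xi$. Integrating and using \eqref{sum}, we get
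\begin{equation}\label{rearr}
G[\omega](u)-\lambda_\Omega B(u)\leq G[\omega](u^*)-\lambda_\Omega B(u^*).
\end{equation}

If equality holds, strict convexity on $(y_0,1)$ gives $G(\cdot,u)=G(\cdot,u^*)$ on $U$. Divide by $i_0$, let $i_0\to0$ and use \eqref{lin}. We find that the image by $\tau$ of the finite measure $e^{-b}w\,dt$ has the same Laplace transform on $(0,1-y_0)$ for $u$ and for $u^*$. The two images thus coincide. The mass of $[0,x]$ is $1-e^{x-t(x)}$, where $t(x):=\max\{t:\ \tau(t)\leq x\}$. So the image determines the function $\tau$, and $u=u^*$. This proves (i).

\paragraph{Step 2: a stable form of optimality}
From now on, $\alpha>0$, $u^*=u_\bt$ and $B^*:=B(u^*)$. Choose disjoint open intervals $J_k\subset(0,t_N+1)$ containing the $t_k$, and set
\[
d(t):=\min(1,|t-t_1|,\dots,|t-t_N|),\qquad
\Delta(u):=\int_0^\infty d\,|u-u^*|,\qquad
A_k(u):=\int_{J_k}(u^*-u).
\]
We call a functional $E:\cU_\alpha\to\RR$ {\em sharp} if, for some $c>0$,
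\[
E(u)\leq E(u^*)-c\,\Delta(u)\quad\text{for all }u\in\cU_\alpha.
\]
Let $\cE$ be the space of functionals $E$ for which there exist $v\in\RR^N$ and $C\geq|v|$ with
\[
|E(u)-E(u^*)-v\cdot A(u)|\leq C\Delta(u)\quad\text{for all }u\in\cU_\alpha.
\]
The least such $C$ is a seminorm, written $\|E\|$. Moving $t_k$ by $h$ gives $A_k=\pm(1-\alpha)h$ and $\Delta=O(h^2)$. So $v=v(E)$ is unique: up to the factors $\pm(1-\alpha)$, it is the gradient of $E$ in the switching times. In particular $v(E)=0$ if $E\in\cE$ is sharp. Clearly $B\in\cE$, and
\begin{equation}\label{open}
\text{$E$ sharp with constant $c$,\quad $v(E')=0$,\quad $\|E'\|<c$}
\quad\Longrightarrow\quad\text{$E+E'$ sharp.}
\end{equation}
We need two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:cont}
The map $z\mapsto\widehat G(z,\cdot)$ is continuous from $\widehat Q$ to $\cE$. For each $\ell\geq t_N+1$, we have $\|G_\ell(z,\cdot)\|\leq C_\ell\sqrt{i_0}$ on $\cD$.
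\end{lemma}

\begin{lemma}\label{lem:signal}
Let $\mathcal Y$ be the linear span of the functionals $\widehat G((s,0),\cdot)$ for $y_0<s<1$. Then $v(\mathcal Y)=\RR^N$, and $E-B$ is sharp for some $E\in\mathcal Y$.
\end{lemma}

Lemma~\ref{lem:signal} solves the problem if negative sizes are allowed. Adding the population of Step~1 will make all sizes nonnegative.

\paragraph{Step 3: finitely many towns}
By Lemma~\ref{lem:cont}, $\mathcal Y$ lies in the closure in $\cE$ of the linear space $\{G[\xi]:\ \xi\in C_c(U)\}$. By Lemma~\ref{lem:signal}, there are thus $\xi_1,\dots,\xi_N\in C_c(U)$ such that the $v(G[\xi_k])$ form a basis of $\RR^N$. Approximate the functional $E$ of that lemma by an element of this space, and restore the value of $v$ by adding a small combination of the $G[\xi_k]$. By \eqref{open}, we obtain $\xi\in C_c(U)$ such that $G[\xi]-B$ is sharp.

Choose $\Lambda>0$ so large that
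\[
\zeta:=\Lambda\omega+\xi\geq\textstyle\sum_k|\xi_k|,
\]
and let $\lambda:=1+\Lambda\lambda_\Omega$. By \eqref{rearr}, $G[\zeta]-\lambda B$ is sharp.

For $\delta>0$, split $U\cap\{i_0\geq\delta\}$ into finitely many Borel cells $U_j$, and pick $z_j\in U_j$. For a density $\eta$, put $\Pi\eta:=\sum_j\big(\int_{U_j}\eta\,d\mu\big)G(z_j,\cdot)$. Fix $\ell=t_N+1$, define $G_\ell[\cdot]$ like $G[\cdot]$, and let
\[
E_0:=\Pi\zeta-G[\zeta\one_{\{i_0\geq\delta\}}]-G_\ell[\zeta\one_{\{i_0<\delta\}}].
\]
Since $G\geq G_\ell$, with equality at $u^*$, we have
\begin{equation}\label{major}
\Pi\zeta\leq G[\zeta]+E_0,\quad\text{with equality at }u^*.
\end{equation}
By Lemma~\ref{lem:cont}, the last term of $E_0$ has seminorm $O(\sqrt\delta)$, and $z\mapsto G(z,\cdot)\in\cE$ is uniformly continuous on $U\cap\{i_0\geq\delta\}$. Choosing first $\delta$ and then the cells, we can therefore make $\|E_0\|$ and all $\|\Pi\xi_k-G[\xi_k]\|$ arbitrarily small. There are then arbitrarily small numbers $\eps_k$ with $v(E_0+\sum_k\eps_k\Pi\xi_k)=0$. By \eqref{open} and \eqref{major},
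\[
\Pi\Big(\zeta+\sum_k\eps_k\xi_k\Big)-\lambda B\quad\text{is sharp.}
\]

If all $|\eps_k|\leq\frac12$, the coefficient of $G(z_j,\cdot)$ is at least $\frac12\sum_k\int_{U_j}|\xi_k|\,d\mu\geq0$. Discard the cells with coefficient zero, which do not contribute to any $\Pi\xi_k$, and divide by $\lambda$. We have found a country such that, with $\cG_m:=\sum_jm_jG(z_j,\cdot)$,
\begin{equation}\label{country}
\cG_m-B\text{ is sharp, and the vectors }v(G(z_j,\cdot))\text{ span }\RR^N.
\end{equation}
This proves (ii).\qed

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Fix $\ell\geq t_N+1$. For $0<h\leq1$, we have $\|u-u^*\|_{L^1}\leq2Nh+\Delta(u)/h$. Take $h=\sqrt{\Delta(u)}$ when $\Delta(u)\leq1$, and use the trivial bound $\ell$ otherwise. This gives
\begin{equation}\label{L1}
\|u-u^*\|_{L^1(0,\ell)}^2\leq C_\ell\Delta(u).
\end{equation}
For $e\in C^1([0,\ell])$, we also have $|e-\sum_ke(t_k)\one_{J_k}|\leq C\|e\|_{C^1}\,d$. So if $E$ is a $C^2$ function of $u|_{(0,\ell)}\in L^1(0,\ell)$, with gradient $e$ at $u^*$, Taylor's formula yields
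\begin{equation}\label{taylor}
\|E\|\leq C_\ell\Big(\|e\|_{C^1}+\sup_{\cU_\alpha}\|D^2E\|\Big).
\end{equation}

The system satisfied by $(s,i/i_0)$ is polynomial in the state and in $i_0$, and affine in $u$. Hence $X_\ell/i_0$ is a smooth function of $z$ and of $u\in L^1(0,\ell)$, up to $i_0=0$. By Gronwall's lemma, its derivatives of each order are bounded for bounded $z$ and $0\leq u\leq1$. By \eqref{dchi}, its gradient at $u^*$ depends smoothly on $z$ as an element of $C^1([0,\ell])$. Now \eqref{GX} gives
\[
\widehat G_\ell=-\frac{X_\ell}{i_0}\int_0^1f'\big(\Phi(z)-yX_\ell\big)\,dy.
\]
For $z$ in a compact set $\cK\subset\widehat Q$, the argument of $f'$ stays away from $1$, because $s(\ell)\leq s_0$ and $i(\ell)\geq e^{-\ell}i_0$. By \eqref{taylor}, the map $z\mapsto\widehat G_\ell(z,\cdot)$ is continuous from $\widehat Q$ to $\cE$.

Let $\eta>0$. The difference $\widehat G-\widehat G_\ell$ vanishes at $u^*$. It is bounded on $\cK\times\cU_\alpha$ uniformly in $\ell$, while $\Delta\geq B-B^*-2N$. So it is at most $\eta\Delta$ when $B$ exceeds some $\overline B$. When $B\leq\overline B$, it is at most $\eta\Delta$ for large $\ell$, by Lemma~\ref{lem:tail}. Thus $\widehat G_\ell(z,\cdot)\to\widehat G(z,\cdot)$ in $\cE$, uniformly on $\cK$. This proves the first claim.

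For $z\in\cD$, we have $\Phi(z)-X_\ell-1\geq i(\ell)\geq e^{-\ell}i_0$. By \eqref{f}, $f'=O(i_0^{-1/2})$ and $f''=O(i_0^{-3/2})$ at the point $\Phi(z)-X_\ell$. The first two derivatives of $X_\ell$ in $u$, and the $C^1$ norm of its gradient at $u^*$, are $O(i_0)$. The second claim follows from \eqref{GX} and \eqref{taylor}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Since $\alpha>0$, we may use $\tau$ as the time variable. The new control is $q:=db/d\tau=w/u\in[0,1/\alpha-1]$, and $t=\tau+\int_0^\tau q$. The schedule $u^*$ becomes a bang-bang control $q^*$. Its switching times $\tau_k$ are obtained from the $t_k$ by an invertible linear map.

Let $P\in C_b^1([0,\infty))$. Let $\Upsilon$ solve $\Upsilon'=-(P-\Upsilon)q^*$ with $\Upsilon=0$ on $[\tau_N,\infty)$, and set $\varphi_P:=P-\Upsilon$. For any control, $(\Upsilon e^{-b})'=-e^{-b}(\varphi_Pq^*+\Upsilon q)$. Integrating this identity gives
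\begin{equation}\label{calib}
Y[P](u)-Y[P](u^*)=\int_0^\infty e^{-b}\,\varphi_P\,(q-q^*)\,d\tau.
\end{equation}
The linear map $P\mapsto\varphi_P$ is continuous from $C_b^1$ to $W^{1,\infty}$. Put $\mathcal LP:=(\varphi_P(\tau_k))_k\in\RR^N$. Narrow bumps at the $\tau_k$ show that $\mathcal L$ maps $C_c^1([0,\infty))$ onto $\RR^N$.

Let $\mathcal X$ be the span of the functions $e^{-x\tau}$ with $0<x<1-y_0$, so that $\mathcal Y=Y[\mathcal X]$ by \eqref{lin}. A continuous linear form on $C_b^1$ that vanishes on $\mathcal X$ vanishes on $e^{-x\tau}$ for all $x>0$, by analyticity. It then vanishes on $C_c^1([0,\infty))$, by $C^1$ polynomial approximation in the variable $e^{-\tau}$. So the closure of $\mathcal X$ contains $C_c^1([0,\infty))$, and $\mathcal L(\mathcal X)=\RR^N$. By \eqref{calib}, the derivative of $Y[P]$ in $\tau_k$ is a fixed nonzero multiple of $\varphi_P(\tau_k)$. Hence $v(\mathcal Y)=\RR^N$.

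Choose $\varphi\in C^1([0,\infty))$ with the following properties: its zeros are the $\tau_k$ and are simple, it is positive exactly where $q^*>0$, and it equals $-1$ for large $\tau$. Then $P_0:=\varphi+\int_\tau^\infty\varphi q^*$ satisfies $P_0+1\in C_c^1([0,\infty))$ and $\varphi_{P_0}=\varphi$. By the previous paragraph, there are functions $P\in\mathcal X$ arbitrarily close to $P_0+1$ with $\mathcal L(P-1)=0$. For $P$ close enough, $|\varphi_{P-1}-\varphi|\leq|\varphi|/2$. Since $Y[1]=1-e^{-B}$, we have
\[
R:=Y[P]-e^{-B^*}B=Y[P-1]+\big(1-e^{-B}-e^{-B^*}B\big).
\]
The last bracket is maximal at $B=B^*$. So \eqref{calib} gives
\[
R(u)\leq R(u^*)-\tfrac12e^{-B(u)}\widetilde\Delta,\qquad
\widetilde\Delta:=\int_0^\infty|\varphi|\,|q-q^*|\,d\tau.
\]

We claim that $R$ is sharp, which proves the lemma with $E=e^{B^*}Y[P]$. The required inequality holds when $B(u)$ exceeds some $\overline B$, since $Y[P]$ is bounded and $\Delta\leq B+B^*$. It remains to show that $\Delta\leq C\widetilde\Delta$ when $B(u)\leq\overline B$.

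Let $h:=\|q-q^*\|_{L^1}\leq\overline B+B^*$. The proof of \eqref{L1} gives $h^2\leq C\widetilde\Delta$. Set $\tilde t:=\tau+\int_0^\tau q^*$. Then
\[
|t-\tilde t|\leq h,\qquad d(t)\leq C|\varphi(\tau)|+h,\qquad |u(t)-u^*(\tilde t)|\leq|q-q^*|(\tau).
\]
Moreover, $u^*(\tilde t)=u^*(t)$ unless $t$ is within $h$ of some $t_k$. Since $dt\leq d\tau/\alpha$, we obtain $\Delta\leq C(\widetilde\Delta+h^2)+Nh^2\leq C'\widetilde\Delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:last}}

A solution exists, since $\cU_{\alpha,T}$ is weak-star compact and the gains are continuous on it. For a town in $\cD$, we have $s+i\leq\cR_0$ at all times. So, for $h\leq1$, the prevalence varies by a bounded factor on $[T-h,T]\cap[0,T]$. On this interval, \eqref{adj} with $\ell=T$ gives $|p_1|+|p_2|\leq Chi$, and hence $\chi\geq(1-C'h)i$. The constants depend only on $\cR_0$. For $h<1/C'$, the claim follows from \eqref{pmp}.\qed

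\subsection{Proof of Theorem~\ref{th:deadline}}

We start from the country in \eqref{country}, and put $M:=\sum_jm_j$. We add one town, called the {\em capital}, whose wave occurs shortly before $T$. Early distancing delays this wave and leaves less time to control it. The capital therefore supplies the term $-B$ of \eqref{country}.

We use two facts from \cite{BDPV} about a single town with $s_0>1$.
\begin{itemize}
\item[(a)] The optimal control is $1$ on $(0,T_0)$ and $\alpha$ on $(T_0,T)$, for some $T_0\in[0,T)$ (Theorem~1 there).
\item[(b)] Among controls of this form, the derivative of $s_\infty$ in $T_0$ is the product of a smooth positive function and a function $\psi$ with $\psi'<0$ (Steps~1 and~2 of the proof of Theorem~2 there).
\end{itemize}

\paragraph{Step 1: choice of the capital}
Fix $\sigma\in(1,\cR_0)$, and let $a:=\sigma-1$ and $\kappa:=\sigma/a$. The capital starts from $(\sigma,e^{-aL})$, and the horizon is $T=L+\theta$. The number $\theta$ is chosen below, and $L$ will tend to infinity.

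When describing the capital, we shift time by $L$, so that it runs over $[-L,\theta]$. Let $b(t)$ still denote the budget spent so far. Since $\frac{d}{dt}(\ln i-at+\sigma b)=-u(\sigma-s)\leq0$, we have $i\leq e^{at-\sigma b(t)}$. Integrating twice gives
\begin{equation}\label{cap}
0\leq\sigma-s(t)\leq\kappa e^{at},\qquad
0\leq at-\sigma b(t)-\ln i(t)\leq\frac{\kappa}{a}e^{at}.
\end{equation}
Since $t\leq\theta-B(u)+b(t)$, we also have
\begin{equation}\label{capX}
\int wi\leq e^{a(\theta-B(u))}\int e^{-b}\,db\leq e^{a(\theta-B(u))}.
\end{equation}

Let $\Gamma:\RR\to Q$ be the uncontrolled trajectory given by $(\bar s,\bar r)=(\sigma,at)$ for $t$ near $-\infty$. For $\rho\leq\vartheta$, let $K(\rho,\vartheta)$ be the gain of a town that follows $\Gamma$ up to time $\rho$ and is locked down on $(\rho,\vartheta)$. Set
\[
V(\vartheta):=\sup_{\rho\leq\vartheta}K(\rho,\vartheta).
\]
The bound \eqref{capX} applies to this town, so $K\to0$ as $\rho\to-\infty$, locally uniformly in $\vartheta$. The supremum is therefore attained at some $\rho<\vartheta$, and $V$ is continuous. By (b), the maximizer is unique, and $\partial_\rho^2K<0$ there. Also $0<V<1$, and $V$ is strictly increasing by \eqref{dF}.

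For $W>0$, let $\theta^*$ maximize $WV(\vartheta)-\vartheta/\kappa$ over $\vartheta\geq0$. As $V$ is strictly increasing, $\theta^*\to\infty$ when $W\to\infty$. Fix $W$ so that $\theta^*/\kappa>M$. This is the size of the capital. Set $\theta:=\theta^*+\kappa B^*$. For every real $b$,
\begin{equation}\label{price}
WV(\theta-\kappa b)\leq WV(\theta^*)-\min(b-B^*,\ \theta^*/\kappa).
\end{equation}
If $\theta-\kappa b\geq0$, this follows from the definition of $\theta^*$. Otherwise it follows from $V(\theta-\kappa b)\leq V(0)$. In particular $WV(\theta^*)>M$. Finally, define $\rho^*$ by requiring that $\rho^*-\kappa B^*$ maximize $K(\cdot,\theta^*)$.

\paragraph{Step 2: adjusting the sizes}
For $(\bt',\rho,m')$ near $(\bt,\rho^*,m)$, consider the schedule $u_{\bt'}$ completed by a lockdown on $(L+\rho,T)$. Let $\Psi_L(\bt',\rho;m')$ be its total gain when the towns $z_j$ have sizes $m'_j$ and the capital has size $W$. Write $B':=B(u_{\bt'})$. We claim that
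\begin{equation}\label{C2}
\Psi_L\longrightarrow\Psi_\infty:=\cG_{m'}(u_{\bt'})+WK(\rho-\kappa B',\theta-\kappa B')\quad\text{in }C^2.
\end{equation}

Consider first a town $z_j$. By \eqref{chart} near its limit point, its prevalence at time $L+\rho$ is $O(L^2e^{-cL})$ in $C^2$. So is its gain from the last lockdown.

For the capital, put $\delta=e^{-aL}$. By smooth dependence on $\delta$, at the unshifted time $t_N+1$ we have, in $C^2$,
\[
\bar s=\sigma+O(\delta),\qquad \bar r=a(t_N+1-L)-\sigma B'+O(\delta).
\]
Fix a large $\ell$. By \eqref{chart}, at time $L-\ell$ we have $\bar s=\sigma+O(\delta)$ and $\bar r=a(-\ell-\kappa B')+O(L\delta)$. The state at that time thus tends to $\Gamma(-\ell-\kappa B')$ in $C^2$. The remaining interval has fixed length, and \eqref{C2} follows.

For $m'=m$, write
\[
\Psi_\infty=\big[\cG_m(u_{\bt'})-B'\big]+\big[B'+WK(\rho-\kappa B',\theta-\kappa B')\big].
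\]
By sharpness, the first bracket has a maximum at $\bt'=\bt$, with negative definite Hessian in $\bt'$. By \eqref{price}, the second has a local maximum at $(\bt,\rho^*)$, where its second derivative in $\rho$ is negative. So $(\bt,\rho^*)$ is a critical point of $\Psi_\infty(\cdot\,;m)$ with negative definite Hessian.

The map $(m',\rho)\mapsto\nabla_{(\bt',\rho)}\Psi_\infty(\bt,\rho;m')\in\RR^{N+1}$ is a submersion at $(m,\rho^*)$. Indeed, its derivatives in $m'$ span $\RR^N\times\{0\}$ by \eqref{country}, and its derivative in $\rho$ has a nonzero last component. By \eqref{C2} and the inverse function theorem, there are $(m_L,\rho_L)\to(m,\rho^*)$ such that $(\bt,\rho_L)$ is a critical point of $\Psi_L(\cdot\,;m_L)$. For large $L$, this function is strictly concave on a fixed ball $\mathcal N$ centered at $(\bt,\rho^*)$. It therefore has no other critical point in $\mathcal N$.

Our country consists of the towns $z_j$ with sizes $m_{L,j}$, and of the capital. It suffices to prove that, for large $L$, every optimal control belongs to the above family, with $(\bt',\rho)\in\mathcal N$. Let $u_L$ be optimal controls along a sequence $L\to\infty$. We may pass to subsequences.

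\paragraph{Step 3: convergence of the optimal controls}
By \eqref{C2}, the optimal total gain is at least $\cG_m(u^*)+WV(\theta^*)-o(1)$. The towns $z_j$ contribute at most $M+o(1)$, and $M<WV(\theta^*)$. So the gain of the capital stays away from $0$, and \eqref{capX} shows that $B(u_L)$ is bounded.

Along a subsequence, we have in the weak-star sense
\[
u_L\rightharpoonup u^{(1)}\text{ on }[0,\infty),\qquad
u_L(L+\cdot)\rightharpoonup u^{(2)}\text{ on }(-\infty,\theta].
\]
We may also assume that $B(u_L)\to b_0+\int_{-\infty}^\theta(1-u^{(2)})$, where necessarily $b_0\geq B(u^{(1)})$. The gain of the towns $z_j$ tends to $\cG_m(u^{(1)})$. By \eqref{cap} and Ascoli's theorem, the trajectory of the capital converges locally uniformly to a solution in $Q$ with control $u^{(2)}$. This solution satisfies \eqref{cap} with $b(t)=b_0+\int_{-\infty}^t(1-u^{(2)})$.

For fixed $\ell$, changing $u_L$ on $(L-\ell,T)$ changes the gain of the towns $z_j$ by $o(1)$, by Lemma~\ref{lem:tail}. So $u^{(2)}$ is optimal for the limit capital alone on every interval $[-\ell,\theta]$. By (a), and because $1-u^{(2)}$ is integrable, $u^{(2)}$ is a single lockdown $(\rho,\theta)$. By \eqref{cap} and \eqref{chart}, the limit trajectory is $\Gamma(t-\kappa b_0)$ for $t\leq\rho$. Therefore
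\[
\cG_m(u^{(1)})+WK(\rho-\kappa b_0,\theta-\kappa b_0)\geq\cG_m(u^*)+WV(\theta^*).
\]
Apply \eqref{price}. Since $\cG_m(u^{(1)})-\cG_m(u^*)\leq M<\theta^*/\kappa$, we get
\[
\cG_m(u^{(1)})-\cG_m(u^*)\geq b_0-B^*\geq B(u^{(1)})-B^*.
\]
Sharpness gives $u^{(1)}=u^*$. It follows that $b_0=B^*$, and then that $\rho=\rho^*$.

\paragraph{Step 4: the switching function}
Let $\phi_L$ be the function \eqref{pmp} associated with $u_L$. We identify its limit, town by town.

For a town $z_j$, Lemma~\ref{lem:tail} gives $i\leq Ce^{-ct}$. Integrating \eqref{adj} twice, we get $|p_1(t)|\leq C\int_t^Txe^{-cx}(|p_1|+w_L)\,dx$, where $w_L=1-u_L$. By Gronwall's lemma,
\[
|p_1(t)|+|p_2(t)|\leq C\int_t^T(1+x)e^{-cx}w_L(x)\,dx.
\]
This tends to $0$ uniformly for $t\geq t_N$. So the adjoint state converges uniformly to that of $u^*$. By \eqref{dchi}, the contribution of the towns $z_j$ to $\phi_L$ is $\phi^{(1)}+o(1)$ in $C^1([0,T])$. Here $\phi^{(1)}$ is the gradient of $\cG_m$ at $u^*$, which tends to $0$ at infinity together with its derivative. Differentiating the sharpness inequality along segments issued from $u^*$ gives
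\begin{equation}\label{sign}
\phi^{(1)}-1\geq c\,d\ \text{ on the lockdowns of }u^*,\qquad
\phi^{(1)}-1\leq-c\,d\ \text{ elsewhere}.
\end{equation}

For the capital, $i\leq e^{at}$. From \eqref{adj} and Gronwall's lemma, $|p_2|\leq C$ and $|p_1|\leq C(\theta-t)$. Hence $|\dot\chi|\leq C(1+|t|)e^{at}$, uniformly in $L$. The state and the adjoint state converge locally uniformly. The contribution of the capital to $\phi_L$ is therefore $\phi^{(2)}(\cdot-L)+o(1)$ in $C^1([0,T])$, where $\phi^{(2)}$ is the corresponding function for the limit trajectory. As $t\to-\infty$, $\phi^{(2)}$ tends to a constant $-c_1$, and its derivative tends to $0$.

Since $\rho^*$ is an interior maximizer, $\phi^{(2)}(\rho^*)=0$. The function $\cH$ of the limit trajectory is thus continuous at $\rho^*$. It is therefore constant, and equal to $(1-\alpha)i(\theta)>0$. By \eqref{dchi}, $\phi^{(2)}$ is negative before $\rho^*$ and positive after, and its zero is simple.

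We have shown that, in $C^1$ norm,
\[
\phi_L=\phi^{(1)}-c_1+o(1)\ \text{ on }[0,L/2],\qquad
\phi_L=\phi^{(2)}(\cdot-L)+o(1)\ \text{ on }[L/2,T].
\]
If $c_1\neq1$, then \eqref{pmp} would make $u_L$ constant on a fixed neighborhood of $t_1$, contradicting $u_L\rightharpoonup u^*$. So $c_1=1$. In view of \eqref{sign}, for large $L$ the function $\phi_L$ is negative at $0$ and has exactly $N+1$ zeros. They are simple, and lie within $o(1)$ of $t_1,\dots,t_N$ and $L+\rho^*$.

By \eqref{pmp}, $u_L$ belongs to the family of Step~2, with parameters in $\mathcal N$. These parameters form a critical point of $\Psi_L(\cdot\,;m_L)$, so they equal $(\bt,\rho_L)$. This proves the theorem, with $T_0=L+\rho_L$.\qed

\section{An illustration with fully susceptible towns}\label{sec:illus}

When the dates need not be prescribed, a much simpler example shows that the loss caused by using too few lockdowns can be large. An {\em on-off control with $k$ lockdowns} equals $\alpha$ on a union of $k$ intervals and $1$ elsewhere.

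\begin{proposition}\label{prop:count}
Assume $0<\alpha\cR_0<1$, and let $n\geq1$ and $\eps>0$. There are $T>0$ and $n$ towns, each with $S_0+I_0=1$ and $I_0\leq\eps$, such that:
\begin{enumerate}
\item[(i)] some on-off control in $\cU_{\alpha,T}$ with $n$ lockdowns gives $S_\infty\geq S_\herd-\eps$ in every town;
\item[(ii)] every on-off control in $\cU_{\alpha,T}$ with $k<n$ lockdowns gives a gain of at most $\eps$ in at least $n-k$ towns.
\end{enumerate}
\end{proposition}

The values $\cR_0=2.9$ and $\alpha=0.231$ used in \cite{BDPV} for France satisfy the assumption. For towns of equal size and small $\eps$, $n$ lockdowns then leave about $34.5\%$ of the country susceptible. With $k$ lockdowns, this figure is at most about $(6.7+27.8\,k/n)\%$.

\begin{proof}
We use the normalized variables, and define $a$, $\kappa$ and $\Gamma$ as above with $\sigma=\cR_0$. Town $j$ starts from $(\cR_0-e^{-ajL},e^{-ajL})$, and $T=(n+1)L$ with $L$ large.

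(i) Under a permanent lockdown starting from $\Gamma(\rho)$, the prevalence decays at rate at least $1-\alpha\cR_0$. So the limit of $s$ is continuous in $\rho$, and tends to $\cR_0$ as $\rho\to-\infty$. It is below $1$ for large $\rho$, and hence equals $1$ for some $\rho$. For this $\rho$ and a large $\vartheta$, the lockdown $(\rho,\vartheta)$ gives $s_\infty>1-\eps$.

Let $B_0=(1-\alpha)(\vartheta-\rho)$, and place the $j$th lockdown at $jL+(j-1)\kappa B_0+(\rho,\vartheta)$. During the earlier lockdowns, town $j$ satisfies
\[
s=\cR_0-O(e^{-aL}),\qquad \ln i=a(t-jL)-\cR_0b(t)+O(Le^{-aL}).
\]
By \eqref{chart}, its state at the start of the $j$th lockdown tends to $\Gamma(\rho)$ as $L\to\infty$. By \eqref{dF}, the later lockdowns can only increase its $s_\infty$.

(ii) Fix a small $\eta>0$, and let $r_j$ be the first time at which $i_j=\eta$. As long as $s_j\geq(1+\cR_0)/2$, the prevalence $i_j$ grows or decays at an exponential rate bounded away from $0$ on each of the at most $2n$ intervals where $u$ is constant. So $\int i_j\leq Cn\eta$ up to time $r_j$. It follows that $\cR_0-s_j\leq Cn\eta$ on $[0,r_j]$, and that $r_j<\infty$.

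For $\eta$ small, there is $\ell$, independent of $L$ and $u$, such that $s_j(r_j+\ell)\leq F(\cR_0,0)+\eps/2$ whenever no lockdown meets the window $[r_j,r_j+\ell]$. The gain of town $j$ is then at most $\eps$, for large $L$.

It remains to see that one lockdown cannot meet two windows. Let $j<j'$ and $r_j\leq T$. On $[0,r_j]$, we have $\frac{d}{dt}\ln(i_{j'}/i_j)\leq Cn\eta$. If $Cn(n+1)\eta\leq a/2$, this gives $i_{j'}\leq\eta e^{-aL/2}$ on $[0,r_j]$. For large $L$, we get $i_{j'}<\eta$ on $[0,r_j+\ell]$. So $i_{j'}$ must increase at some time between the two windows, which cannot happen during a lockdown.
\end{proof}

\end{document}
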